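\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lex}{\operatorname{lex}}
\newcommand{\topsum}{\mathbin{\models}}

\title{Consistency in Social Ranking, One Class at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution turns a ranking of coalitions into a ranking of individuals. For a finite population of at least three individuals and a variable domain of coalitions, Suzuki, Aleandri and Moretti characterized sign lex-cel, plurality and lex-cel by consistency and complementary axioms. We give a short common proof of their three theorems, with the same hypotheses. It rests on two facts: one shows when the first equivalence class that separates two individuals decides between them, and the other shows when a single class is evaluated by counting. The argument also strengthens one of the results. Neutrality can be dropped from the characterization of sign lex-cel that uses independence of the decomposition of the worst sets.
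\end{abstract}

\section{Introduction}

Athletes and researchers are often observed only through the results of their teams, and only a few of the possible teams ever form. A \emph{social ranking solution} (SRS) compares the individuals on the basis of a ranking of those teams. It is \emph{consistent} if, when two rankings of disjoint families of teams are combined, it respects the judgments made on the two parts, provided that they do not conflict.

Suzuki, Aleandri and Moretti \cite{SAM} showed that different ways of combining rankings lead to different solutions. Their main results characterize sign lex-cel, plurality and lex-cel. We reprove all three, as Theorems \ref{thm:SL}--\ref{thm:L}, in the same model and with the same numbering. No earlier result is used.

The original proof consists of four uniqueness arguments, two of them for sign lex-cel. Each treats ties and strict comparisons separately and builds its own auxiliary rankings. We replace them by two statements about single equivalence classes.
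\begin{itemize}
\item Proposition \ref{prop:lex} gives conditions under which two individuals are compared by the first class that, taken alone, does not tie them. It involves neither symmetry nor counting.
\item Proposition \ref{prop:count} shows that the four axioms common to the characterizations of plurality and lex-cel force a single class to be evaluated by counting.
\end{itemize}
Uniqueness of sign lex-cel comes from the first statement, that of plurality from the second, and that of lex-cel from both, with no further construction.

The largest saving concerns the axiom on decomposing the worst class. In \cite{SAM}, it is first used to derive an intermediate axiom, through two cases and six auxiliary rankings, and is then applied again in a second construction. Here a single application suffices, in the one-line identity \eqref{eq:key}. That identity holds whatever the reason for which the top class favors an individual. This lets us remove neutrality from the corresponding characterization (Proposition \ref{prop:NT}), which corrects an independence claim in \cite{SAM}.

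Sections \ref{sec:srs} and \ref{sec:con} set out the solutions and the consistency axioms. Section \ref{sec:ax} lists the other axioms and proves the two propositions. The theorems follow in Section \ref{sec:main}, and Section \ref{sec:end} concludes.

\subsection*{Related literature}

The social ranking problem was studied in \cite{MO}, lex-cel was introduced in \cite{BLM}, and plurality was characterized in \cite{Mill}. Suzuki and Horita \cite{SH} brought consistency to this setting. Later variants appear in \cite{SMR,Suz}, for other models and solutions. We know of no proof of the three theorems besides that of \cite{SAM}.

Several of our ingredients have precedents. Adding a coalition that contains both individuals, and cancelling it afterwards, is the device of \cite[Proposition 4]{SAM}; we apply it directly to a ranking of any length. Discarding a balanced part of a class is done in \cite{SAM,Ind}, and pair by pair in \cite[Lemma 1]{SMR}. Such cancellation is familiar from approval voting \cite{Fis,AF}. The ``first nonzero sign'' operation is the composition of signs used for oriented matroids \cite{OM}. Finally, \cite[Theorem 2]{Ind} obtains ties without neutrality by splitting the worst class, for lex-cel on the full domain of coalitions. Proposition \ref{prop:NT} uses a similar idea.

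\section{Social ranking solutions}\label{sec:srs}

Let $X$ be a finite set with $|X|\geq3$, and let $\XX$ be the family of its nonempty subsets, called \emph{coalitions}. A \emph{ranking} $A$ is a weak order on a nonempty family $\D(A)\subseteq\XX$. We write it as a word $A=\Sigma_1\cdots\Sigma_l$, listing its equivalence classes from best to worst. Thus a nonempty family $\Sigma\subseteq\XX$, which we call a \emph{class}, also stands for the ranking with that single class. For instance, $\{X\}$ is the ranking whose only coalition is $X$. We put $\Sigma[x]=\{S\in\Sigma: x\in S\}$ and $x_k=|\Sigma_k[x]|$, and we say that $x$ \emph{appears} in $\Sigma$ if $\Sigma[x]\neq\emptyset$.

\begin{definition}
An \emph{SRS} $R$ assigns to each ranking $A$ a reflexive and complete binary relation $R_A$ on $X$.
\end{definition}

For distinct $x,y\in X$, let the \emph{verdict} $v_{xy}(A)$ be $1$, $0$ or $-1$ according as $R_A$ puts $x$ strictly above, level with, or strictly below $y$. The verdicts determine $R$, and $v_{yx}=-v_{xy}$. We write $v$ for $v_{xy}$, and \emph{every condition on $v$ is understood to hold for all ordered pairs of distinct individuals}. A ranking is \emph{tied} if its verdict is $0$. We set $v(\emptyset)=0$.\footnote{Admitting the empty ranking as an input changes nothing. Among the axioms below, NT forces $v(\emptyset)=0$, and so do AIAW and CCON applied to $\{X\}\cdot\emptyset=\{X\}$.}

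Let $\sgn$ be the usual sign function. For a real vector $a$, let $\lex(a)$ be the sign of its first nonzero entry, with $\lex(0)=0$.

\begin{definition}
\emph{Lex-cel} $R^L$, \emph{sign lex-cel} $R^{SL}$ and \emph{plurality} $R^P$ have the following verdicts at $\Sigma_1\cdots\Sigma_l$:
\begin{align*}
R^L&:\quad \lex(x_1-y_1,\dots,x_l-y_l),\\
R^{SL}&:\quad \lex(\sgn x_1-\sgn y_1,\dots,\sgn x_l-\sgn y_l),\\
R^P&:\quad \sgn(x_1-y_1).
\end{align*}
\end{definition}

\begin{definition}
An SRS is \emph{lexicographic} if, for every ranking,
\[
v(\Sigma_1\cdots\Sigma_l)=\lex\bigl(v(\Sigma_1),\dots,v(\Sigma_l)\bigr).
\]
\end{definition}

A lexicographic SRS is determined by its verdicts on single classes. Both $R^L$ and $R^{SL}$ are lexicographic.

\section{Consistency}\label{sec:con}

Rankings $A$ and $B$ are \emph{disjoint} if $\D(A)\cap\D(B)=\emptyset$. Their \emph{concatenation} $A\cdot B$ lists the classes of $A$ and then those of $B$. Their \emph{top-aligned sum} $A\topsum B$ has as its $k$th class the union of their $k$th classes, a missing class being read as empty.

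\begin{definition}
An SRS is consistent for an operation $*$ if, for all disjoint $A$ and $B$,
\[
v(A*B)=\sgn\bigl(v(A)+v(B)\bigr)\qquad\text{whenever }v(A)v(B)\neq-1.
\]
This is \emph{concatenation consistency} (CCON) when $*$ is concatenation, and \emph{top-aligned consistency} (TCON) when $*$ is $\topsum$.
\end{definition}

The four clauses of \cite[Definition 6]{SAM} are the cases $v(A),v(B)\in\{0,1\}$, and the remaining cases are the same clauses for the pair $(y,x)$. Our uniqueness proofs use consistency only through the following consequence, which we call \emph{cancellation}:
\begin{center}
\emph{adding or removing a tied summand does not change the verdict.}
\end{center}

\section{Complementary axioms}\label{sec:ax}

The remaining axioms are also those of \cite{SAM}. The first two express symmetry.

\begin{definition}
An SRS satisfies
\begin{itemize}
\item \emph{neutrality} (NT) if $v_{\sigma(x)\sigma(y)}(\sigma A)=v_{xy}(A)$ for every ranking $A$ and permutation $\sigma$ of $X$;
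\item \emph{weak coalitional anonymity} (WCA) if $v(\pi A)=v(A)$ for every ranking $A$ and permutation $\pi$ of $\XX$ that maps each of $\XX[x]$ and $\XX[y]$ into itself (hence onto itself).
\end{itemize}
Here $\sigma A$ and $\pi A$ are obtained from $A$ by replacing each coalition by its image.
\end{definition}

Under NT, a ranking $A$ that is unchanged by exchanging $x$ and $y$ is tied, since $v(A)=-v(A)$. The next three axioms limit the influence of the lower classes.

\begin{definition}
An SRS satisfies
\begin{itemize}
\item \emph{independence of the addition of the worst sets} (IAWS) if $v(A)\neq0$ implies $v(A\cdot\Gamma)=v(A)$, for every ranking $A$ and class $\Gamma$ disjoint from it;
\item \emph{independence of the decomposition of the worst sets} (IDWS) if $v(A\cdot\D(B))\neq0$ implies $v(A\cdot B)=v(A\cdot\D(B))$, for all disjoint nonempty rankings $A$ and $B$;
\item \emph{tops-only} (TO) if any two rankings with the same first class have the same verdict.\footnote{The two rankings may have different lengths, as in \cite[Definition 3]{Ind}. The definition in \cite{SAM} uses one letter for both lengths, but the proof there applies TO to rankings of different lengths.}
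\end{itemize}
\end{definition}

In words, IDWS says that a nonzero verdict on a ranking with at least two classes survives any splitting of the last class. The last two axioms prescribe verdicts on short rankings.

\begin{definition}
An SRS satisfies
\begin{itemize}
\item \emph{all indifference all winners} (AIAW) if, for every class $\Sigma$ in which $x$ appears, $v(\Sigma)=0$ when $y$ also appears, and $v(\Sigma)=1$ otherwise;
\item the \emph{weak union very important person property} (WUVIP) if $v(\Sigma_1\cdot\Sigma_2)=1$ whenever $x$ appears in $\Sigma_1$ and $y$ does not.
\end{itemize}
\end{definition}

We can now prove the two statements on which the theorems rest.

\begin{proposition}\label{prop:lex}
\leavevmode
\begin{enumerate}
\item[(a)] An SRS is lexicographic if and only if it satisfies CCON and IAWS.
\item[(b)] An SRS that satisfies CCON, AIAW and IDWS is lexicographic.
\end{enumerate}
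\end{proposition}

\begin{proof}
For a lexicographic SRS, $v(A\cdot B)$ equals $v(A)$ if this is nonzero, and $v(B)$ otherwise. This gives CCON and IAWS.

Now assume either list of axioms. By cancellation, tied classes can be deleted one by one from the top of a ranking. So it suffices to prove that $v(\Sigma\cdot B)=v(\Sigma)$ whenever the class $\Sigma$ is not tied.

In (a), append the classes of $B$ one at a time and apply IAWS.

In (b), AIAW ties every class containing the coalition $X$; in particular, $X\notin\Sigma$. Let $B'$ be $B$, with the class $\{X\}$ appended if $X\notin\D(B)$. Then
\begin{equation}\label{eq:key}
v(\Sigma)=v\bigl(\Sigma\cdot\D(B')\bigr)=v(\Sigma\cdot B')=v(\Sigma\cdot B).
\end{equation}
The first equality adds the tied class $\D(B')$, the second is IDWS, and the third removes the tied class $\{X\}$ if it was appended.
\end{proof}

\begin{proposition}\label{prop:count}
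If an SRS satisfies NT, WCA, WUVIP and TCON, then for every class $\Sigma$,
\begin{equation}\label{eq:count}
v(\Sigma)=\sgn\bigl(|\Sigma[x]|-|\Sigma[y]|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
If $S$ contains both or neither of $x$ and $y$, then $\{S\}$ is tied by NT. If $S\cap\{x,y\}=\{x\}$ and $T\cap\{x,y\}=\{y\}$, then $\{S,T\}$ is tied too: exchanging $S$ with $\{x\}$ and $T$ with $\{y\}$ preserves the verdict by WCA, and $\{\{x\},\{y\}\}$ is tied by NT.

By cancellation for $\topsum$, deleting such a singleton or pair from $\Sigma$ changes neither side of \eqref{eq:count}. Delete them as long as possible. If nothing remains, both sides are $0$. Otherwise we may suppose that every coalition of the remainder $\Gamma$ contains $x$ and not $y$. Take $z\in X\setminus\{x,y\}$. The ranking $\{\{z\}\}\cdot\{X\}$ is disjoint from $\Gamma$ and is tied by NT. Forming its top-aligned sum with $\Gamma$ and applying WUVIP, we get
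\[
v(\Gamma)=v\bigl((\Gamma\cup\{\{z\}\})\cdot\{X\}\bigr)=1.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

The three theorems below are due to Suzuki, Aleandri and Moretti \cite{SAM}. The first concerns sign lex-cel.

\begin{theorem}\label{thm:SL}
For an SRS $R$ with NT, CCON and AIAW, the following are equivalent:
\begin{enumerate}
\item IAWS holds;
\item IDWS holds;
\item $R=R^{SL}$.
\end{enumerate}
\end{theorem}

\begin{proof}
On a single class, $R$ and $R^{SL}$ give the same verdict: by AIAW if $x$ or $y$ appears, and by NT if neither does. Hence $R=R^{SL}$ if and only if $R$ is lexicographic. Proposition \ref{prop:lex} now gives $1\Leftrightarrow3$ and $2\Rightarrow3$.

For $3\Rightarrow2$, suppose that $R^{SL}$ puts $x$ strictly above $y$, and consider the first class in which only one of them appears. If it is not the last class, splitting the last class has no effect on the verdict. If it is the last class, then $x$ appears in some piece and $y$ in none, so $x$ stays strictly above $y$.
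\end{proof}

Note that $R^{SL}$ does satisfy the standing hypotheses: NT and AIAW by its definition, and CCON by Proposition \ref{prop:lex}(a). We turn to plurality and lex-cel.

\begin{theorem}\label{thm:P}
Plurality is the unique SRS satisfying NT, WCA, WUVIP, TCON and TO.
\end{theorem}

\begin{theorem}\label{thm:L}
Lex-cel is the unique SRS satisfying NT, WCA, WUVIP, TCON, CCON and IAWS.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:P} and \ref{thm:L}]
Let $A=\Sigma_1\cdots\Sigma_l$. Under either list, Proposition \ref{prop:count} gives $v(\Sigma_k)=\sgn(x_k-y_k)$. With TO, we have $v(A)=v(\Sigma_1)$, so $R=R^P$. With CCON and IAWS, Proposition \ref{prop:lex}(a) makes $R$ lexicographic, so $R=R^L$.

Conversely, both solutions read their verdict from the vector $d(A)=(x_k-y_k)_k$. This vector is unchanged by the relabelings in NT and WCA, and its first entry is positive in the situation of WUVIP. After padding with zeros, $d(A\topsum B)=d(A)+d(B)$. This gives TCON for both solutions, because $\lex(a+b)=\sgn(\lex(a)+\lex(b))$ whenever $\lex(a)\lex(b)\neq-1$; for $R^P$, apply this to the first entries alone. Finally, $R^P$ satisfies TO by definition, and $R^L$ satisfies CCON and IAWS by Proposition \ref{prop:lex}(a).
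\end{proof}

\subsection{Independence of the axioms}

Neutrality entered the proof of Theorem \ref{thm:SL} only to tie a class in which neither individual appears. Under IDWS it is not needed even for that.

\begin{proposition}\label{prop:NT}
Sign lex-cel is the unique SRS satisfying CCON, AIAW and IDWS.
\end{proposition}

\begin{proof}
We have seen that $R^{SL}$ satisfies these axioms. Any SRS that does so is lexicographic by Proposition \ref{prop:lex}(b). In view of AIAW, it remains to show that $v(\Sigma)=0$ when neither $x$ nor $y$ appears in $\Sigma$. By AIAW, the classes $\{X\}$ and $\Sigma\cup\{\{y\}\}$ have verdicts $0$ and $-1$. Hence, using IDWS for the middle equality,
\[
-1=v\bigl(\{X\}\cdot(\Sigma\cup\{\{y\}\})\bigr)
=v\bigl(\{X\}\cdot\Sigma\cdot\{\{y\}\}\bigr)
=\lex\bigl(0,v(\Sigma),-1\bigr).
\]
So $v(\Sigma)\neq1$. The same argument for the pair $(y,x)$ gives $v(\Sigma)\neq-1$.
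\end{proof}

Thus NT, CCON, AIAW and IDWS are not independent, contrary to \cite[Proposition 6]{SAM}. The solution $R^{SLNE}$, offered there as satisfying all of them but NT, in fact violates IDWS. It follows $R^{SL}$, except that it breaks a tie by a fixed linear order $\vartriangleright$ when some class omits both individuals. Take distinct $x,y,z$ with $x\vartriangleright y$. Its verdict is $1$ at $\{\{z\}\}\cdot\{\{x\},\{y\}\}$, but $-1$ at $\{\{z\}\}\cdot\{\{y\}\}\cdot\{\{x\}\}$.

With IAWS in place of IDWS, neutrality is needed, as stated in \cite[Proposition 5]{SAM}. The example given there is the lexicographic SRS that follows AIAW on single classes and compares two absent individuals by $\vartriangleright$. It satisfies CCON and IAWS by Proposition \ref{prop:lex}(a).

\section{Concluding remarks}\label{sec:end}

In each of the three theorems, one group of axioms fixes the verdict on a single class, and another extends it to all rankings:
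\begin{center}
\begin{tabular}{lll}
 & Single class & Extension\\ \hline
$R^{SL}$ & NT, AIAW & CCON, IAWS\\
$R^{L}$ & NT, WCA, WUVIP, TCON & CCON, IAWS\\
$R^{P}$ & NT, WCA, WUVIP, TCON & TO
\end{tabular}
\end{center}
In the first row, IDWS can replace NT and IAWS together. Proposition \ref{prop:lex}(a) places no restriction on the rule used within a class. Hence any characterization of such a rule by conditions on single classes becomes, once CCON and IAWS are added, a characterization of its lexicographic extension.

\end{document}
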